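# Single machine scheduling in bounded dimension is asymptotically as hard as vertex cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambühl & Mastrolilli proved that minimizing the sum of weighted completion times on one machine under precedence constraints is a special case of vertex cover. If the constraints are given as the intersection of $d$ linear orders, the resulting graph is $d$-colorable, which yields the approximation ratio $2-2/d$. We prove a converse. For every $\varepsilon>0$ and every sufficiently large fixed $d$, approximating the scheduling problem within $2-(2+\varepsilon)/d$ is NP-hard, even when the $d$ linear orders are supplied. Thus scheduling in dimension $d$ and vertex cover in $d$-colored graphs are equally approximable, up to a factor $1+o(1)$ in $d$. The proof starts from a gap theorem for graph cuts, which we cite from two 2026 preprints and do not reprove.

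Independently of that theorem, we replace the $O(n^3)$ transformation of integral solutions into schedules by a randomized $O(n^2)$ transformation. It never reads the weights and preserves every completion time in expectation.

## 1 Introduction

A set $N$ of $n$ jobs has to be sequenced on one machine. Job $j$ has a nonnegative length $p_j$ and a nonnegative weight $w_j$. A partial order $P$ on $N$ requires $i$ to finish before $j$ starts whenever $(i,j)\in P$. We wish to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. This problem, denoted $1|prec|\sum w_jC_j$, is strongly NP-hard [14, 15] and has several 2-approximation algorithms (see e.g. [8, 11]). Its relation to vertex cover appears in the list of open problems of Schuurman & Woeginger [22].

Building on Potts [20], Chudak & Hochbaum [8] and Correa & Schulz [9], Ambühl & Mastrolilli [3] showed that the problem is a special case of weighted vertex cover. They asked whether the two problems are equivalent in terms of approximability.

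The algorithmic power of their theorem depends on the dimension of $P$. A *realizer* of size $d$ is a list of $d$ linear orders whose intersection is $P$, and the *dimension* is the least size of a realizer. For dimension two the vertex cover graph is bipartite, and the problem is solvable in polynomial time [3, 9]. More generally, Ambühl, Mastrolilli, Mutsanas & Svensson [4] observed that a realizer of size $d$ gives a $d$-coloring of the graph. Hochbaum's algorithm for colored graphs [12] then achieves the ratio $2-2/d$. The same bound holds for fractional dimension [4].

On the negative side, there is no PTAS unless NP has randomized subexponential algorithms [5]. If a fixed cost is removed from the objective, the problem becomes as hard as vertex cover [4]. Bansal & Khot [6] proved hardness within $2-\varepsilon$ under a strengthening of the Unique Games Conjecture. For vertex cover itself, NP-hardness within $2-\varepsilon$ is proved in a recent preprint [18].

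We know of no published lower bound on the scheduling ratio in terms of $d$. The vertex cover instances in question are very special: their weights are products, and their edges come from dominance in $\mathbb R^d$. One might therefore expect an algorithm to do much better than $2-2/d$ by using more than the coloring.

## 2 Results and Implications

We show that the coloring is asymptotically all that can be used. Theorems 1 and 2 and Corollary 3 depend on the cut gap from the preprints [7, 17], quoted below as Theorem 5.

**Theorem 1.** *For every $\varepsilon>0$ there is $d_0$ such that, for every fixed $d\ge d_0$, it is NP-hard to approximate $1|prec|\sum w_jC_j$ within $2-(2+\varepsilon)/d$, even if a realizer of size $d$ is part of the input.*

The approximation threshold in dimension $d$ is therefore $2-(2+o(1))/d$, unless P = NP. Since fractional dimension is at most dimension, the algorithm of [4] is asymptotically optimal for that parameter as well. Letting $d$ grow gives the factor $2-\varepsilon$ for unrestricted orders, which is the conclusion of [6]. Our contribution is the dependence on $d$, including the constant in the second-order term.

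A simpler case of the construction gives explicit bounds.

**Theorem 2.** *For every fixed integer $r\ge2$, it is NP-hard to approximate $1|prec|\sum w_jC_j$ within any constant below $2-2/(r+1)$, even if a realizer of size $4r+2$ is part of the input.*

Theorem 1 turns the one-way reduction of [3] into an equivalence that respects the dimension. In the next statement, algorithms are deterministic and polynomial, and realizers and colorings are supplied with the input.

**Corollary 3.** *Let $0<\varepsilon<1$, let $d$ be sufficiently large, and let $\rho\ge1$.*

*(a) [3, 4] A $\rho$-approximation for weighted vertex cover in $d$-colored graphs yields one for scheduling in dimension $d$.*

*(b) A $\rho$-approximation for scheduling in dimension $d$ yields one for weighted vertex cover in $\lfloor(1-\varepsilon)d\rfloor$-colored graphs.*

*Proof of (b).* Put $d'=\lfloor(1-\varepsilon)d\rfloor$. If $\rho\ge2-2/d'$, use Hochbaum's algorithm. Otherwise $\rho<2-(2+\varepsilon)/d$, so P = NP by Theorem 1, and vertex cover can be solved exactly. ∎

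We also sharpen the forward direction. The transformation in [3] takes $O(n^3)$ time and depends on the weights. It starts from a solution of the program [CH-IP], recalled in Section 3.

**Theorem 4.** *A randomized algorithm turns any feasible solution $\delta$ of [CH-IP] into a schedule in $O(n^2)$ time, without reading the weights, so that $\mathbb E[C_j]=C_j^\delta$ for every job $j$. If $\delta$ is optimal, the schedule is optimal with probability one.*

Unlike the transformation of [3], this one is randomized and treats integral solutions only.

## 3 Preliminaries

The program [CH-IP] of [8] has a variable $\delta_{ij}\in\{0,1\}$ for every two distinct jobs. It minimizes $\sum_jw_jC_j^\delta$, where $C_j^\delta=p_j+\sum_{i\ne j}\delta_{ij}p_i$, subject to $\delta_{ij}+\delta_{ji}=1$ for all $i\ne j$ and

$$\delta_{ij}=1,\qquad \delta_{jk}+\delta_{ki}\le1\qquad\text{for }(i,j)\in P,\ k\notin\{i,j\}.\tag{1}$$

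Every schedule gives a feasible solution of the same value. Correa & Schulz [9] showed that [CH-IP] is equivalent to a vertex cover problem.

We allow rational lengths and weights, since denominators can be cleared. An instance is *normalized* if $\sum p_j=\sum w_j=1$. A set $I$ of jobs is *initial* if it is closed under taking predecessors. Write $U(I)$ for the total length outside $I$, and $W(I)$ for the total weight inside $I$.

Given a schedule of a normalized instance, let $I(s)$ be its shortest prefix of weight at least $s$. Job $j$ is the last job of $I(s)$ for an interval of values $s$ of length $w_j$. Hence

$$\sum_jw_jC_j=1-\int_0^1U(I(s))\,ds.\tag{2}$$

A *$D$-uniform hypergraph*, for $D\ge2$, consists of a finite set $X$ with a probability distribution $\pi$, and a finite family of $D$-tuples over $X$ with a probability distribution $\omega$. Probabilities are rational. Tuples may have repeated entries, and $v\in e$ means that $v$ is an entry of $e$. For $0<\eta<1$, the hypergraph is

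- *$\eta$-orderable* if some $\tau:X\to\mathbb Z$ satisfies $\Pr[\tau(v)\le\max_{u\in e}\tau(u)]\le\frac12+\eta$ for independent $v\sim\pi$ and $e\sim\omega$;
- *$\eta$-expanding* if every $S\subseteq X$ with $\pi(S)\ge\eta$ meets $e\sim\omega$ with probability at least $1-\eta$.

Our source of hardness is the following statement. Bonnet extracted it from OpenAI's reduction to Uniform Sparsest Cut.

**Theorem 5 ([7, Lemma 3], from [17]).** *For every fixed integer $h\ge1$, a polynomial-time reduction maps each 3-CNF formula to a graph on a vertex set $V$, with nonnegative rational edge weights whose sum is bounded by a constant depending only on $h$, such that:*

- *if the formula is satisfiable, some cut has weight at most $1$ and at least $|V|/40000$ vertices on each side;*
- *otherwise every cut $(S,V\setminus S)$ has weight at least $h\,|S|\,|V\setminus S|/|V|^2$.*

Gaps of a similar kind were known earlier under the Small-Set Expansion Hypothesis [21].

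## 4 Main Theorem and Proof Overview

We prove Theorem 1 in the following form.

**Theorem 6.** *For every $\varepsilon>0$ and every sufficiently large fixed $d$, a polynomial-time reduction maps each 3-CNF formula to a normalized instance with a realizer of size $d$. The optimum is at most $\frac12+\varepsilon/d$ if the formula is satisfiable, and at least $1-(1+\varepsilon)/d$ otherwise.*

The ratio of the two bounds is at least $2-(2+6\varepsilon)/d$, so Theorem 1 follows by rescaling $\varepsilon$.

**Proof overview.** We start from a hypergraph and, as in the bipartite instances of [24], turn vertices into jobs of weight zero and hyperedges into jobs of length zero. Two difficulties arise.

First, the dimension must not depend on the size of the hyperedges. We encode each hyperedge by secret sharing, after which four linear orders describe all incidences.

Second, every order of the realizer is itself a schedule, and none of them may cost much less than $1-1/d$. We therefore divide the pairs of jobs into about $d$ tiles. Most tiles contain no precedence constraint and need one linear order each. A vanishing fraction contain the encoded hypergraph and need four. These few tiles are placed so that, if the hypergraph expands, no schedule saves much more than the area of one tile.

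The tiles are described by a *frame* $(T,H,\mathcal A,\mathcal B)$. Here $T$ is a finite set of points, $H\subseteq T$, and $\mathcal A,\mathcal B$ are nonempty families of subsets of $T$. For all $a\in\mathcal A$ and $b\in\mathcal B$, we require that $a\cap b$ either is a single point or contains a point outside $H$. We say that $a$ and $b$ are *linked at $t$* if $a\cap b=\{t\}$ and $t\in H$.

**Lemma 7.** *Fix a frame, $D$ and $\eta$. From a $D$-uniform hypergraph one can construct in polynomial time a normalized instance with the following properties.*

*(a) It comes with a realizer of size $|T|+3|H|+2$.*

*(b) If the hypergraph is $\eta$-orderable, the optimum is at most $\frac12+\eta$.*

*(c) If the hypergraph is $\eta$-expanding, then for every initial set $I$ there are numbers $\alpha_{a,t},\beta_{b,t}\in[0,1]$ such that $\alpha_{a,t}+\beta_{b,t}\le1$ whenever $a,b$ are linked at $t$, and*

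$$U(I)\le\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\Big(\eta|a|+\prod_{t\in a\cap H}\alpha_{a,t}\Big),\qquad W(I)\le\frac1{|\mathcal B|}\sum_{b\in\mathcal B}\Big(\eta|b|+\prod_{t\in b\cap H}\beta_{b,t}\Big).$$

The frame for Theorem 6 comes from the four-dimensional projective space over $\mathbb F_q$. Let $T$ be its set of points and $\Pi$ its set of planes. Then $|T|=q^4+q^3+q^2+q+1$ and $|\Pi|=(q^2+1)|T|$. Any two planes intersect, either in a single point or in a set containing a line. The fraction of planes through a given point is

$$\sigma=(q^2+q+1)/|T|=(1-o(1))q^{-2},\qquad \sigma\le q^{-2}.$$

Put $L=\lceil15\ln q\rceil$.

**Lemma 8.** *For every sufficiently large prime $q$ there is a set $H\subseteq T$ with $|H|\le2q^{-1/10}|T|$ that contains no line and has the following property. Let $A,B\subseteq\Pi$ have sizes $x\sigma|\Pi|$ and $y\sigma|\Pi|$. Suppose there are sets $F_a\subseteq a$ for $a\in A$ and $G_b\subseteq b$ for $b\in B$, each of size at most $L$, such that $t\in F_a\cup G_b$ whenever $a\in A$ and $b\in B$ are linked at $t$. Then*

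$$xy\le q^{-1/20}\qquad\text{or}\qquad\max(x,y)\le1+q^{-1/20}.$$

The last ingredient supplies the hypergraphs. Similar gaps appear in [6, 16] under additional hypotheses. For us it is essential that $D$ is a constant.

**Lemma 9.** *For every $0<\eta<1$ there are a constant $D$ and a polynomial-time reduction from 3-CNF formulas to $D$-uniform hypergraphs. Satisfiable formulas are mapped to $\eta$-orderable hypergraphs, and unsatisfiable formulas to $\eta$-expanding ones.*

The three lemmas are proved in Sections 6–8.

*Proof of Theorem 6.* Take $H$ from Lemma 8. Since $H$ contains no line, $(T,H,\Pi,\Pi)$ is a frame. It depends only on $q$. Apply Lemmas 9 and 7 with $\eta=q^{-13}$. The realizer has size $(1+o(1))q^4$, and in the satisfiable case the optimum is at most $\frac12+q^{-13}$.

Suppose that the formula is unsatisfiable, and let $I$ be initial. With the numbers of Lemma 7(c), put

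$$F_a=\{t\in a\cap H:\alpha_{a,t}\le\tfrac12\},\qquad G_b=\{t\in b\cap H:\beta_{b,t}\le\tfrac12\}.$$

Let $A=\{a:|F_a|\le L\}$ and $B=\{b:|G_b|\le L\}$. These sets satisfy the hypothesis of Lemma 8; let $x,y$ be as defined there. For $a\notin A$ or $b\notin B$, the corresponding product in Lemma 7(c) is at most $2^{-L}\le q^{-10}$. With $\gamma=2q^{-10}$ we obtain

$$U(I)\le\sigma x+\gamma,\qquad W(I)\le\sigma y+\gamma.$$

Now fix any schedule and take $I=I(s)$ with $s>2\gamma$. Then $y\ge s/(2\sigma)$. Put $\sigma'=(1+q^{-1/20})\sigma$. By Lemma 8, either

$$U(I(s))\le\gamma+2q^{-1/20}\sigma^2/s,$$

or both $U(I(s))\le\gamma+\sigma'$ and $s\le\gamma+\sigma'$. Using $U\le1$ for $s\le2\gamma$, we get

$$\int_0^1U(I(s))\,ds\le3\gamma+2q^{-1/20}\sigma^2\ln\frac1{2\gamma}+\sigma'(\gamma+\sigma')=(1+o(1))q^{-4}.$$

By (2), every schedule costs at least $1-(1+o(1))q^{-4}$.

Given $d$, choose the largest prime $q$ for which the realizer has size at most $d$, and pad the realizer by repeating an order. The prime number theorem gives $q^4=(1-o(1))d$, and the claim follows. ∎

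*Proof of Theorem 2.* Let $T=H=\{1,\dots,r\}$, let $\mathcal A$ consist of the singletons, and let $\mathcal B=\{T\}$. Apply Lemmas 9 and 7. The realizer has size $4r+2$, and in the satisfiable case the optimum is at most $\frac12+\eta$.

In the unsatisfiable case, let $\bar\beta$ be the average of the numbers $\beta_{T,t}$. Lemma 7(c) and the AM–GM inequality give $U(I)\le\eta+1-\bar\beta$ and $W(I)\le r\eta+\bar\beta^{\,r}$. By (2), every schedule costs at least

$$\int_{r\eta}^1\big((s-r\eta)^{1/r}-\eta\big)\,ds.$$

This tends to $r/(r+1)$ as $\eta\to0$, so the gap tends to $2r/(r+1)$. ∎

## 5 Two Useful Lemmas

We now describe the encoding of a hypergraph. It combines additive secret sharing (see e.g. [13]) with the digit reversal used in lower bounds for axis-parallel rectangles (see e.g. [19]).

Identify $X$ with a cyclic group, and index the entries of a hyperedge $e$ by $\mathbb Z_D=\{0,\dots,D-1\}$. A *table* is an array $M=(M_{ij})$ of elements of $X$, indexed by the pairs $i\ne j$ in $\mathbb Z_D$. Let $\Omega(e)$ be the set of tables whose sequence of column sums is a cyclic shift of $e$.

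A *view* consists of an index $i$ and all rows of some table except row $i$. It *matches* the tables from which it arises by deleting row $i$. Since tables have no diagonal, the view contains all of column $i$. The sum of this column is the *value* of the view. Let $Z(v)$ be the set of views of value $v$.

**Lemma 10.** *If a view in $Z(v)$ matches a table in $\Omega(e)$, then $v\in e$. Conversely, if $v\in e$, there is a random pair $(z,M)$ such that $z$ always matches $M$, $z$ is uniform on $Z(v)$, and $M$ is uniform on $\Omega(e)$.*

*Proof.* The first claim holds because the value is a column sum. For the second, let $v=e_j$. Choose $s\in\mathbb Z_D$ uniformly. Then choose the columns of $M$ independently, with column $k$ uniform subject to having sum $e_{k+s}$. The table $M$ is uniform on $\Omega(e)$.

Obtain $z$ by deleting row $i=j-s$. The index $i$ is uniform. Given $i$, column $i$ is uniform subject to having sum $v$. Every other column loses exactly one entry, so its remaining entries are independent and uniform. Hence $z$ is uniform on $Z(v)$. ∎

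Fix a linear order on the possible contents of each row. Order the tables lexicographically, once reading the rows from first to last and once from last to first. Together with their reversals, these are the *four table orders*.

**Lemma 11.** *If a view $z$ does not match a table $M$, then in one of the four table orders $M$ precedes every table that $z$ matches.*

*Proof.* Let $i$ be the index of $z$. Then $z$ and $M$ differ in some row $j\ne i$. Suppose $j<i$. The tables that agree with $z$ in rows $0,\dots,i-1$ form an interval in the first lexicographic order. This interval contains all tables matched by $z$, but not $M$. So $M$ precedes the interval in that order or in its reversal. If $j>i$, use the second lexicographic order. ∎

## 6 Proof of Lemma 7

The instance has two kinds of jobs.

- A *lower job* is a triple $(a,v,(z_t)_{t\in a\cap H})$ with $a\in\mathcal A$, $v\in X$ and $z_t\in Z(v)$. Its weight is zero. Its length is its probability when $a$ is uniform, $v\sim\pi$ independently, and the $z_t$ are then chosen independently and uniformly.
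- An *upper job* is a triple $(b,e,(M_t)_{t\in b\cap H})$ with $b\in\mathcal B$, a hyperedge $e$, and $M_t\in\Omega(e)$. Its length is zero. Its weight is its probability when $b$ is uniform, $e\sim\omega$ independently, and the $M_t$ are then chosen independently and uniformly.

A lower job precedes an upper job exactly when $a$ and $b$ are linked at some $t$ and $z_t$ matches $M_t$. There are no other constraints. The instance is normalized. Its size is polynomial because the frame and $D$ are fixed.

*Proof of Lemma 7(a).* For each $t\in T$ we use linear orders made of three blocks. The first block holds the lower jobs with $t\notin a$. The last block holds the upper jobs with $t\notin b$. The middle block holds all remaining jobs and is ordered as follows.

- If $t\notin H$, we use one order, in which the upper jobs of the middle block come before its lower jobs.
- If $t\in H$, we use one order for each of the four table orders. The key of an upper job is $M_t$. The key of a lower job is the first table that $z_t$ matches. We sort by key, with lower jobs first in case of a tie.

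All remaining choices are arbitrary.

Each of these orders extends $P$. Indeed, a precedence constraint could only be violated inside the middle block. If both of its jobs lie there, then $t\in a\cap b$. So $a,b$ are linked at this very $t$, and $z_t$ matches $M_t$. The key of the lower job is then no later than that of the upper job.

Now take a lower job and an upper job that are incomparable. If $a\cap b$ contains a point $t\notin H$, the order for $t$ puts the upper job first. Otherwise $a,b$ are linked at some $t$, and $z_t$ does not match $M_t$. By Lemma 11, one of the four orders for $t$ puts the upper job first.

Finally, add two orders that put all lower jobs before all upper jobs and are opposite to each other within each kind. Every incomparable pair now occurs in both directions. We have used $(|T|-|H|)+4|H|+2$ orders. ∎

*Proof of Lemma 7(b).* Give a lower job the key $\tau(v)$ and an upper job the key $\max_{u\in e}\tau(u)$. Sort by key, with lower jobs first in case of a tie. By Lemma 10 this schedule is feasible. Its cost is exactly $\Pr[\tau(v)\le\max_{u\in e}\tau(u)]\le\frac12+\eta$. ∎

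*Proof of Lemma 7(c).* For $t\in a\cap H$, let $\alpha_{a,t}(v)$ be the fraction of the views in $Z(v)$ that occur as $z_t$ in some lower job $(a,v,\cdot)$ outside $I$. For $t\in b\cap H$, let $\beta_{b,t}(e)$ be the fraction of the tables in $\Omega(e)$ that occur as $M_t$ in some upper job $(b,e,\cdot)$ inside $I$.

Let $a,b$ be linked at $t$. No view of the first sort matches a table of the second sort, because $I$ is initial. The random pair of Lemma 10 therefore shows that

$$\alpha_{a,t}(v)+\beta_{b,t}(e)\le1\qquad\text{whenever }v\in e.\tag{3}$$

Define $\alpha_{a,t}$ as the largest $\alpha$ with $\pi\{v:\alpha_{a,t}(v)\ge\alpha\}\ge\eta$. Define $\beta_{b,t}$ as the least $\beta\ge0$ with $\omega\{e:\beta_{b,t}(e)>\beta\}\le\eta$. By expansion, the set $\{v:\alpha_{a,t}(v)\ge\alpha_{a,t}\}$ meets all hyperedges except for a family of measure at most $\eta$. If $a,b$ are linked at $t$, then (3) gives $\beta_{b,t}\le1-\alpha_{a,t}$.

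Fix $a$. Outside a set of vertices of measure at most $\eta|a|$, we have $\alpha_{a,t}(v)\le\alpha_{a,t}$ for all $t\in a\cap H$. For such $v$, the jobs $(a,v,\cdot)$ outside $I$ lie in a product set of density at most $\prod_t\alpha_{a,t}$. Averaging over $v$ and $a$ gives the bound on $U(I)$. The bound on $W(I)$ follows in the same way. ∎

## 7 Proof of Lemma 8

Throughout this section $q$ is sufficiently large. Put $\kappa=q^{-1/10}$ and $m=\lceil q^{1/5}\rceil$. For planes $a_1,\dots,a_m,b_1,\dots,b_m$, let $Y$ be the set of points $t$ such that $a_i\cap b_j=\{t\}$ for some $i,j$.

**Choice of $H$.** Put each point into $H$ independently with probability $\kappa$. With probability $1-o(1)$ we have $|H|\le2\kappa|T|$. There are at most $q^7$ lines, so $H$ contains a line with probability at most $q^7\kappa^{q+1}=o(1)$.

If $|Y|\ge8mL/\kappa$, Chernoff's bound gives $\Pr[|Y\cap H|\le2mL]\le e^{-mL}\le q^{-15m}$. There are at most $q^{14m}$ sequences of $2m$ planes. We can thus fix a set $H$ of the required size, containing no line, such that for all these sequences

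$$|Y\cap H|\le2mL\quad\Longrightarrow\quad|Y|<8mL/\kappa.\tag{4}$$

Let $A,B$ be as in the lemma, with $xy>q^{-1/20}$. By symmetry assume $y\ge x$. We have to show that $y\le1+q^{-1/20}$.

Choose $a\in A$ and $b\in B$ independently and uniformly. Put $f(t)=\Pr[t\in a]$ and $g(t)=\Pr[t\in b]$. Note that $g(t)\le1/y$. A uniformly random plane of $\Pi$ contains two given distinct points with a probability $\sigma_2$ that does not depend on the points, and $\sigma_2\le\sigma^2$.

**Step 1: the planes usually meet in a single point.** This is the usual mixing argument for designs. The function $\varphi=f-\sigma$ sums to zero. For a plane $c$, let $\Phi(c)=\sum_{t\in c}\varphi(t)$. The mean of $\Phi^2$ over $\Pi$ is $(\sigma-\sigma_2)\|\varphi\|_2^2$. Since $A$ has density $x\sigma$,

$$\|\varphi\|_2^4=(\mathbb E\,\Phi(a))^2\le\mathbb E\,\Phi(a)^2\le\|\varphi\|_2^2/x.$$

So $\|f-\sigma\|_2^2\le1/x$, and likewise $\|g-\sigma\|_2^2\le1/y$. Consequently,

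$$\mathbb E|a\cap b|=\sum_tf(t)g(t)\le|T|\sigma^2+(xy)^{-1/2}\le2+q^{1/40}.$$

Two planes that share two points share at least $q+1$ points. Hence $\Pr[|a\cap b|>1]=O(q^{-1/2})$.

**Step 2: that point is usually heavy.** Define the sets of *heavy* points by

$$K_A=\{t:f(t)\ge\tfrac1{4m}\},\qquad K_B=\{t:g(t)\ge\tfrac1{4m}\},\qquad K=K_A\cup K_B.$$

Let $\zeta$ be the probability that $a\cap b$ is a single point outside $K$. Draw independent samples $a_1,\dots,a_m$ from $A$ and $b_1,\dots,b_m$ from $B$.

Given that $a_i\cap b_j=\{t\}$ with $t\notin K$, the probability that another sampled plane contains $t$ is at most $\frac12$. Points that lie on no other sampled plane are distinct for distinct pairs $(i,j)$. Thus $\mathbb E|Y|\ge\zeta m^2/2$.

On the other hand, every point of $Y\cap H$ belongs to some $F_{a_i}$ or $G_{b_j}$, so $|Y\cap H|\le2mL$. By (4), $|Y|<8mL/\kappa$ for every outcome. Therefore $\zeta\le16L/(\kappa m)=O(q^{-1/10}\log q)$.

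Together with Step 1, this gives $\sum_{t\in K}f(t)g(t)\ge1-O(q^{-1/10}\log q)$. Since $g\le1/y$,

$$\mathbb E|a\cap K|\ge\big(1-O(q^{-1/10}\log q)\big)\,y.\tag{5}$$

**Step 3: there are few heavy points.** We have $y>q^{-1/40}\ge q^{-3/2}$. So two given points both lie in $b$ with probability at most $\sigma/y\le q^{-1/2}$. Every nonnegative integer $k$ satisfies $k\le1+\binom k2$. Thus every set $S$ of points satisfies

$$\mathbb E|b\cap S|\le1+|S|^2q^{-1/2}.\tag{6}$$

If $S$ consisted of $8m$ points of $K_B$, the left side would be at least $2$ and the right side would be $1+o(1)$. Hence $|K_B|<8m$.

Suppose that $x\ge q^{-3/2}$. Then (6) also holds for $a$, and in the same way $|K_A|<8m$. So $\mathbb E|a\cap K|\le1+O(q^{-1/10})$. By (5) we get $y\le1+q^{-1/20}$, as required.

It remains to rule out $x<q^{-3/2}$. In that case $y>q^{29/20}$, and (5) implies $|K_A|\ge q^{29/20}/3$. We can greedily choose a set $S$ of $16m$ points of $K_A$ with no three collinear, because the lines through pairs of chosen points cover only $O(m^2q)=O(q^{7/5})$ points.

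Any three points of $S$ lie in exactly one plane. Using $k\le2+\binom k3$, we get

$$4\le\mathbb E|a\cap S|\le2+(16m)^3/|A|.$$

But $y\le1/\sigma$ gives $x>q^{-1/20}\sigma$, so $|A|\ge q^{-1/20}\sigma^2|\Pi|=\Omega(q^{39/20})$. The right side is then $2+o(1)$, a contradiction. ∎

## 8 Proof of Lemma 9

We take a power of the graph in Theorem 5. The analysis follows the coordinate-by-coordinate method for concentration of measure of Talagrand [23], in the online form used in [10].

**Parameters.** Choose an integer $\Lambda\ge(\ln(1/\eta)+2)/\eta$ and a large integer $k$, which will be fixed in terms of $\eta$. Apply Theorem 5 with $h=2\Lambda k^2$. Let the constant integer $\Gamma\ge1$ bound the total edge weight, and add a loop to make the total exactly $\Gamma$. Put

$$c=\frac1{h^2\Gamma},\qquad\lambda=\frac{ch}2,\qquad R=\frac1{(ck)^2},\qquad\ell=\frac\Lambda\lambda.$$

Then $\lambda\le1$, the number $\sqrt R\ge k$ is an integer, and $cR=\ell=\sqrt R/k$. Finally, let $\nu=1/(R(\Lambda+e^\Lambda))$, and choose an integer $J$ with $(1-\nu)^J\le\nu$.

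**Construction.** Define a random pair of vertices $(u,u')$. With probability $h^{-2}$, pick an edge in proportion to its weight and order its ends at random. Otherwise let $u=u'$ be a uniform vertex. Both vertices have the same distribution $\mu$, and $\big|\mu(S)-|S|/|V|\big|\le h^{-2}$ for all $S\subseteq V$.

The probability $\operatorname{sep}(S)$ that exactly one of $u,u'$ lies in $S$ equals $c$ times the weight of the cut. In the unsatisfiable case, therefore,

$$\operatorname{sep}(S)\ge2\lambda\big(\mu(S)(1-\mu(S))-h^{-2}\big)\qquad\text{for all }S\subseteq V.\tag{7}$$

Let $X=V^R$ and $\pi=\mu^R$. To draw a hyperedge, choose independently for each coordinate $i$ a pair $(u_i,u_i')$ and a *pool* of $J$ independent samples from $\mu$. The hyperedge lists all vectors obtained by selecting one of these $J+2$ positions in each coordinate, using the pool in at most $\ell$ coordinates.

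The length $D$ of this list depends only on $\eta$. There are at most $|V|^{(J+2)R}$ outcomes, so the construction takes polynomial time.

**Satisfiable formulas.** Let $S$ be a side of the cut given by Theorem 5. Both $S$ and its complement have $\mu$-measure at least $1/80000$. For $v\in X$, let $\tau(v)$ count the coordinates of $v$ that lie in $S$. For $v\sim\pi$, this is a binomial variable, and each of its values has probability at most $C/\sqrt R$ for an absolute constant $C$.

Let $n_e$ count the pairs $(u_i,u_i')$ separated by $S$, so that $\mathbb E\,n_e\le cR$. Writing $\bar u=(u_1,\dots,u_R)$, the maximum of $\tau$ on the hyperedge is at most $\tau(\bar u)+n_e+\ell$. An independent $v\sim\pi$ satisfies $\tau(v)<\tau(\bar u)$ with probability at most $\frac12$. Thus

$$\Pr\Big[\tau(v)\le\max_{v'\in e}\tau(v')\Big]\le\frac12+\frac{C(cR+\ell+1)}{\sqrt R}\le\frac12+\frac{3C}k.$$

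We fix $k\ge3C/\eta$. The hypergraph is then $\eta$-orderable.

**Unsatisfiable formulas.** We first show that every $g:V\to[0,\Lambda]$ satisfies

$$\mathbb E\max\Big\{g(u),\ g(u'),\ \max_{z\in\text{pool}}g(z)-\lambda\Big\}\ \ge\ \ln\mathbb E_\mu e^{g}-\frac2R.\tag{8}$$

Let $s$ be the largest number with $\mu\{g\ge s\}\ge\nu$. Let $\hat g$ be $g$ truncated to the interval $[s-\lambda,s]$. Note that $0\le\hat g\le\Lambda$. With probability at least $1-\nu$, the pool contains a vertex with $g\ge s$. So the left side of (8) is at least $\mathbb E\max\{\hat g(u),\hat g(u')\}-\nu\Lambda$.

Put $S_\theta=\{\hat g>\theta\}$ and

$$Q=\int_{s-\lambda}^s\mu(S_\theta)(1-\mu(S_\theta))\,d\theta.$$

By (7) and $\lambda^2h^{-2}=c^2/4\le1/R$,

$$\mathbb E\max\{\hat g(u),\hat g(u')\}=\mathbb E\hat g+\frac12\int_{s-\lambda}^s\operatorname{sep}(S_\theta)\,d\theta\ \ge\ \mathbb E\hat g+\lambda Q-\frac1R.$$

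For independent $z,z'\sim\mu$ we have $\operatorname{Var}\hat g\le\frac\lambda2\,\mathbb E|\hat g(z)-\hat g(z')|=\lambda Q$. Moreover, $g\le\hat g$ outside a set of measure at most $\nu$. Using $\hat g\ge0$ and $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, we get

$$\ln\mathbb Ee^g\le\ln\mathbb Ee^{\hat g}+\nu e^\Lambda\le\mathbb E\hat g+\lambda Q+\nu e^\Lambda.$$

Since $\nu(\Lambda+e^\Lambda)=1/R$, inequality (8) follows.

Now let $S\subseteq X$ with $\pi(S)\ge\eta$. For $0\le i\le R$, define

$$g_i(v_1,\dots,v_i)=\ln\mathbb E\,e^{\Lambda\mathbf 1_S(v)}\in[0,\Lambda],$$

where the remaining coordinates of $v$ are drawn independently from $\mu$.

Reveal the random hyperedge one coordinate at a time. In coordinate $i$, select the candidate $v_i$ that maximizes $g_i(v_1,\dots,v_i)$, after subtracting a penalty $\lambda$ from pool candidates. By (8), the conditional expectation of this maximum is at least $g_{i-1}(v_1,\dots,v_{i-1})-2/R$. If $n'$ counts the selections from pools, summing over $i$ gives

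$$\mathbb E\big[\Lambda\mathbf 1_S(v)-\lambda n'\big]\ge g_0-2\ge\Lambda-\ln(1/\eta)-2\ge(1-\eta)\Lambda.$$

The variable in brackets is at most $\Lambda$. It is positive only if $v\in S$ and $n'<\ell$, in which case $v$ also belongs to the hyperedge. So the hyperedge meets $S$ with probability at least $1-\eta$. ∎

## 9 Efficient Implementation of the Transformation

We prove Theorem 4 by running QuickSort on the tournament $\delta$. QuickSort on tournaments was studied by Ailon, Charikar & Newman [1], and Ailon & Mohri [2] showed that uniform pivots preserve bipartite ranking loss in expectation. We choose pivots in proportion to their lengths. The cancellation below is a job-by-job version of [3, Lemma 9]. As usual, arithmetic operations and drawing a random integer take unit time.

The procedure `Sort`$(S)$ is called with $S=N$ and works as follows. Write $p(S)=\sum_{j\in S}p_j$.

1. If $p(S)=0$, return any order of $S$ that respects $P$.
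2. Choose $k\in S$ with probability $p_k/p(S)$.
3. Let $S^-=\{i\in S\setminus\{k\}:\delta_{ik}=1\}$ and $S^+=\{j\in S\setminus\{k\}:\delta_{kj}=1\}$.
4. Return `Sort`$(S^-)$, then $k$, then `Sort`$(S^+)$.

*Proof of Theorem 4.* Let $(i,j)\in P$ with $i,j\in S$. If one of the two jobs is the pivot, they are ordered correctly because $\delta_{ij}=1$. Otherwise (1) forbids $j\in S^-$ together with $i\in S^+$. Hence the output is a feasible schedule.

There are at most $n$ pivots, each requiring $O(n)$ work. Step 1 is applied to disjoint sets and takes $O(n^2)$ time in total.

We claim that, for $j\in S$, the expected length of the jobs of $S$ placed before $j$ is $\sum_{i\in S\setminus\{j\}}\delta_{ij}p_i$. This is clear if $p(S)=0$. Otherwise, given the pivot $k$, obtain $\delta'$ from $\delta$ by directing all pairs between $S^-$ and $S^+$ towards $S^+$. By induction, the conditional expectation is $\sum_{i\in S\setminus\{j\}}\delta'_{ij}p_i$.

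Variables involving $k$ do not change. For distinct $i,j\in S\setminus\{k\}$,

$$\delta'_{ij}-\delta_{ij}=\delta_{ik}\delta_{kj}\delta_{ji}-\delta_{ki}\delta_{ij}\delta_{jk}.$$

The expected change for job $j$ is therefore

$$\frac1{p(S)}\sum_{\substack{i,k\in S\setminus\{j\}\\ i\ne k}}p_ip_k\big(\delta_{ik}\delta_{kj}\delta_{ji}-\delta_{ki}\delta_{ij}\delta_{jk}\big).$$

Exchanging $i$ and $k$ negates the summand, so the sum vanishes. This proves the claim, and with it $\mathbb E[C_j]=C_j^\delta$.

If $\delta$ is optimal, no schedule costs less than $\delta$. As the expected cost equals the value of $\delta$, the output is optimal with probability one. ∎

## 10 Open Problems

Theorem 1 is asymptotic, and we do not determine the exact threshold for any single $d\ge3$. The bounds of Theorem 2 begin at dimension ten, with the factor $4/3$. It would be interesting to know the smallest dimension in which no PTAS exists, and in particular whether it is three.

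Corollary 3(b) passes through NP-hardness. Is there a direct approximation-preserving reduction from vertex cover in colored graphs to scheduling in bounded dimension? Finally, can an integral solution of [CH-IP] be turned into a schedule of no greater cost in deterministic $O(n^2)$ time?
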